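\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\pref}{\mathsf{pref}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fair redistricting with convex districts is $\ER$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to restrain gerrymandering is to require that districts be convex.
We prove that deciding whether the plane can be divided into $k$ convex districts of balanced population, with a prescribed number won by a given party, is complete for the existential theory of the reals.
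Here $k$ is part of the input, and the voters are points, several of which may coincide.
Unless $\NP=\ER$, this problem is strictly harder than the $\NP$-complete version studied by Kueng, Mixon and Villar, in which convexity is replaced by disjointness of the voters' convex hulls.
The difficulty lies in drawing the lines: it is already $\ER$-complete to decide whether $k$ given disjoint convex polygons extend to a partition of the plane into $k$ convex sets.
\end{abstract}

\section{Introduction}

A gerrymander is a map of voting districts drawn for the benefit of one group of voters.
A traditional defense is to regulate the shapes of districts, and by one common measure, the convex hull score, the ideal shape is convex.
How hard is it to draw convex districts that also give a party its due share of the seats?

Kueng, Mixon and Villar~\cite{KMV} proved that a version of this problem is $\NP$-complete.
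Hardness is also known for minimizing the efficiency gap~\cite{Chatterjee}, for winning seats on planar graphs~\cite{Dippel}, for drawing competitive districts~\cite{Chuang}, and for maximizing circularity~\cite{Haunert}.
In all of these works a map is a finite object, namely an assignment of voters or precincts to districts.
The passage from regions to assignments is justified in~\cite{KMV} by the remark that an assignment comes from convex regions exactly when its parts have disjoint convex hulls.
One direction of this remark fails.
Three hulls can sit like the blades of a pinwheel, around land that none of the three districts can reach.
Gaps of this kind are familiar in discrete geometry; see for instance~\cite{ERS}.
The theorem of~\cite{KMV} is stated in terms of hulls and is unaffected, but it does not determine the complexity of the problem that motivated it.

We show that this problem is complete for $\ER$, the class of problems that reduce in polynomial time to deciding whether a system of polynomial equations has a real solution.
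This class contains $\NP$ and is believed to be larger~\cite{compendium}.
In fact, the problem remains $\ER$-complete after every voter has been assigned to a district, when all that is left is to draw the lines.
Two consequences follow:
\begin{itemize}
\item unless $\NP=\ER$, the existence of a fair convex map does not in general have a short, efficiently checkable certificate, and
\item unconditionally, there are instances with fair convex maps in which every such map has a corner that is irrational or takes superpolynomially many digits to write as a pair of fractions.
\end{itemize}
These are worst-case statements.
They concern exactly convex districts, whose number is part of the input, and as in~\cite{KMV}, our redistricting instances place many voters at a common point.

We know of no earlier hardness result, even $\NP$-hardness, for extending disjoint convex sets to a convex partition of the plane with one part per set.
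Le\'on and Ziegler~\cite{LZ} described spaces of convex partitions semialgebraically, and Abrahamsen~\cite{cover} proved that covering a polygon by few convex pieces, which may overlap, is $\ER$-complete.
The closest work in technique is that of Lubiw, Miltzow and Mondal~\cite{LMM} on drawing a graph inside a polygonal region, which builds on the $\ER$-completeness of the art gallery problem~\cite{AAM}.
We borrow from them the idea of passing an inequality along a segment that pivots about an obstacle.
In their setting a vertex may have many edges, so a value can be copied directly.
In our maps only three boundaries meet at a corner, and each boundary has two ends.
The constraints then form a flow network, in which a value can be divided but not duplicated.
Our main idea is to recover copying from the equality case of the inequality between the arithmetic and geometric means.
We build gadgets that lose flow unless an equation holds, and we connect them in a closed network that has almost no flow to spare.

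\section{Main result}

We keep the model of~\cite{KMV}.
Voter $i\in[n]:=\{1,\ldots,n\}$ lives at $\loc(i)\in\mathbb{Q}^2$ and has preference $\pref(i)\in\{0,1\}$.
The voters at a common point form a \textbf{town}.
An \textbf{assignment} is a partition $D_1\sqcup\cdots\sqcup D_k=[n]$ into nonempty parts.
The conditions considered in~\cite{KMV} are as follows:
\begin{itemize}
\item[(F1)] Every $|D_l|$ lies between $(1-\gamma)\frac nk$ and $(1+\gamma)\frac nk$.
\item[(F2)] The sets $\loc(D_l)$ have pairwise disjoint convex hulls.
\item[(F3)] Every $\loc(D_l)$ has diameter at most $d$.
\item[(F4)] Preference $1$ has a strict majority in at least $m$ parts.
\end{itemize}
A \textbf{convex map} is a partition of $\mathbb{R}^2$ into convex sets $\mathscr{D}_1,\ldots,\mathscr{D}_k$, called districts.
It \textbf{realizes} the assignment if $\loc(D_l)\subseteq\mathscr{D}_l$ for all $l$.
We replace (F2) with the requirement it was meant to express:
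\begin{itemize}
\item[(F2$^*$)] Some convex map realizes the assignment.
\end{itemize}

To see that (F2$^*$) is stronger, let $\varphi_0,\varphi_1,\varphi_2$ be the barycentric coordinates of a triangle, indexed modulo $3$.
Intersect the three disjoint wedges $\{\varphi_j>0>\varphi_{j+1}\}$ with a large disk, and approximate them closely from within by convex polygons.
The vertices of these polygons form an assignment satisfying (F2).
In a realization, the line separating $\mathscr{D}_j$ from $\mathscr{D}_{j+1}$ would be close to $\{\varphi_{j+1}=0\}$, and so it would cut $\mathscr{D}_j$ off from the centroid of the triangle.
The centroid would then belong to no district.

\begin{definition}\
\begin{itemize}
\item[(a)] The \textbf{convex realization problem} asks, given $\loc$ and an assignment, whether (F2$^*$) holds.
\item[(b)] The \textbf{fair convex $(\gamma,d)$-redistricting problem} asks, given $(n,k,\loc,m,\pref)$, whether some assignment satisfies (F1), (F2$^*$), (F3) and (F4).
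\end{itemize}
\end{definition}

We allow $\gamma=0$, which demands exactly equal populations, and $d=\infty$, which leaves convexity as the only geometric requirement.

\begin{theorem}\label{thm.main}
Fix a rational $\gamma\in[0,1)$, and let $d$ be a fixed positive rational or $\infty$.
\begin{itemize}
\item[(a)] Convex realization is $\ER$-complete.
It remains so when (F2) holds, every part has twelve voters, and the voters occupy distinct integer points with polynomially bounded coordinates.
\item[(b)] Fair convex $(\gamma,d)$-redistricting is $\ER$-complete.
It remains so when the input includes both a convex map whose assignment satisfies (F1) and (F3), and an assignment satisfying (F1)--(F4).
If $d<\infty$, one may further assume that exactly half of the voters have preference $1$ and that $m=k/2$.
\item[(c)] For every $N$, each of the two problems has a solvable instance of size $N^{O(1)}$ in which every solution has a corner with a coordinate that is irrational or requires $\Omega(2^N)$ digits as a fraction.
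\end{itemize}
All three statements also hold if voters are forbidden to lie on district boundaries.
\end{theorem}

Thus it does not help to be handed a legal map together with a fair assignment that passes every test in~\cite{KMV}.
The reduction goes through a flow problem.
We first state its two halves as lemmas and deduce (a) and (b).
We then prove the geometric half, then the algebraic half, and finally (c).
Our starting point is the following problem.

\begin{proposition}[Abrahamsen--Adamaszek--Miltzow~\cite{AAM}]\label{prop.etr}
The problem ETR-INV is $\ER$-complete: given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[\frac12,2]$.
\end{proposition}

A \textbf{gain} is a real analytic function $f$, defined near $1$, with $f(1)=1$ and $f'(1)>0$.
It is \textbf{M\"obius} if it is a ratio of two affine functions with rational coefficients.
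A \textbf{network} is a connected planar directed multigraph of maximum degree at most $3$, with a M\"obius gain $f_e$ on each edge and a demand $c_v>0$ at each vertex.
A \textbf{flow} gives each edge a value $x_e$ near $1$; the tail of $e$ sends $x_e$ and the head receives $f_e(x_e)$.
The flow is \textbf{feasible} if
\begin{equation}\label{eq.flow}
c_v\prod_{e\text{ leaving }v}x_e\ \leq\prod_{e\text{ entering }v}f_e(x_e)\qquad\text{for every vertex }v.
\end{equation}
After taking logarithms, this is a flow with nonlinear gains as in~\cite{Vegh}, except that the gains need not be concave.

The construction uses positive rational constants
\[
1\gg\kappa\gg\eta\gg\delta\gg\sigma,\qquad \xi:=1+\sigma.
\]
Each of $\kappa,\eta,\delta,\sigma$ is chosen sufficiently small in terms of the preceding ones, and none depends on the input.
All of our networks take their gains from one finite list, which depends only on $\kappa$.
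All demands equal $1$, except that a vertex of degree $2$ may have demand $\xi$ or $1/\xi$.
From now on, these restrictions are part of the word ``network.''
Implied constants in $O(\delta)$, $O(\delta^2)$ and $O(\sigma)$ depend only on the list of gains.
A flow is \textbf{small} if all of its values are within $\eta$ of $1$.
It is \textbf{good} if it is feasible, all of its values are within $\delta^2$ of $1$, and at least one inequality in~\eqref{eq.flow} is strict.

\begin{lemma}\label{lem.algebra}
From an instance of ETR-INV, one can compute in polynomial time a network that has a good flow if the instance is solvable, and no small feasible flow otherwise.
\end{lemma}

\begin{lemma}\label{lem.geometry}
From a network, one can compute in polynomial time an assignment of the special form in Theorem~\ref{thm.main}(a) with the following properties.
\begin{itemize}
\item[(i)] If the network has a good flow, then the assignment is realized by a convex map with no voter on a boundary.
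\item[(ii)] Every convex map that realizes the assignment determines a small feasible flow.
Each value of this flow is a ratio of two affine functions, with polynomially bounded integer coefficients, evaluated at a corner of the map.
This remains true if the map has additional districts, each containing a point outside the convex hull of all the voters of the assignment.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a) and (b)]
We begin with membership in $\ER$, describing a map by separating lines as in~\cite{LZ}.
Two disjoint convex sets are weakly separated by a line, and they meet that line in disjoint intervals.
They therefore lie in complementary convex sets, each consisting of an open half-plane together with none, a ray, or all of its boundary line.
Guess such a complementary pair $H_{ll'},H_{l'l}$ for every two districts.
The sets $\bigcap_{l'\neq l}H_{ll'}$ are convex and disjoint, and every convex map arises in this way.
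To test whether they cover the plane, it suffices to test one point in each face, of every dimension, of the arrangement of the lines and the endpoints of the rays.
This test and all the other conditions take polynomial time on a real RAM.
Problems with such a verifier lie in $\ER$~\cite{EHM}.

Hardness in (a) follows from Proposition~\ref{prop.etr} and Lemmas~\ref{lem.algebra} and~\ref{lem.geometry}.

For (b), take an assignment with $k_0$ parts produced by these lemmas, and scale it so that the whole point set has diameter at most $d$.
We turn its points into towns in such a way that no other grouping is fair, using a moment trick in the spirit of Behrend~\cite{Behrend}.
Put
\[
Q:=300k_0^2,\qquad a_l:=Q+lQ^2+l^2Q^3\quad(l\in[k_0]),\qquad P:=12a_{k_0}.
\]
In part $l$, call one town the capital and give it the tag $11a_l+1$.
Give the other eleven towns the tag $-a_l$.
A town with tag $b$ receives $P+b$ voters of preference $1$ and $P-b$ voters of preference $0$, so there are polynomially many voters.
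Set $k=m=k_0$.
The given grouping satisfies (F1)--(F4).
Parallel strips containing twelve towns each form a convex map satisfying (F1) and (F3).

Now consider any solution.
Towns are not split, and by (F1) each district has at most $23$ of them.
By (F4), the tags in each district sum to at least $1$.
All the tags together sum to $k_0$, so each district has sum exactly $1$.
Fix a district.
Let $q_l$ be $11$ times the number of capitals it takes from part $l$, minus the number of other towns it takes from part $l$.
If it has $q$ capitals in all, then
\[
(q-1)+Q\sum_l q_l+Q^2\sum_l q_l\,l+Q^3\sum_l q_l\,l^2=0.
\]
The four coefficients are integers of absolute value at most $253k_0^2<Q$, so all of them vanish.
Thus the district has one capital, say from part $l_0$, and eleven other towns, whose part indices have mean $l_0$ and variance $0$.
The district therefore consists of the towns of part $l_0$.
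It follows that a solution exists exactly when the original assignment can be realized.

If $d<\infty$, we may add $k_0$ towns on a horizontal line, far to the right of the others and more than $d$ from each other and from the rest.
Each gets $24P$ voters, of whom $12P-1$ have preference $1$.
Set $k=2k_0$ and keep $m=k_0$.
Exactly half of the voters now have preference $1$.
By (F3), each new town is alone in its district, and preference $1$ loses there.
The other districts are forced as before, and Lemma~\ref{lem.geometry}(ii) still applies.
Conversely, any convex map for the old towns can be cut off at a vertical line and continued by one vertical strip for each new town.

By Lemma~\ref{lem.geometry}(i), forbidding voters on boundaries changes the answer to none of these instances.
\end{proof}

Next, we explain how district boundaries carry a flow.
The voters will confine the map to a small perturbation of a honeycomb, and the value on a boundary will measure how far that boundary has turned.

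\begin{proof}[Proof of Lemma~\ref{lem.geometry}]
Let $e_j$ be the unit vector at angle $2\pi j/3$, with indices modulo $3$, and let $e_j^\perp:=e_{j+1}-e_{j+2}$, which is a left normal to $e_j$.
Color the vertices of the regular honeycomb so that a black vertex $v$ has the white neighbors $v+e_j$.
The left and right sides of an edge always refer to the direction from black to white.
Every voter will have coordinates of bounded denominator and polynomial size in the basis $e_0,e_1$.
A final linear map, which preserves convexity, then moves the voters to integer points.

\medskip\noindent\textit{Step 1: The layout.}
Subdivide every edge of the network twice, and draw the resulting planar graph along the lines of a square grid of polynomial size~\cite{TT}.
The square grid arises from a honeycomb by contracting all edges of one direction.
Since our degrees are at most $3$, the drawing lifts to a honeycomb, in which the edges of the network become internally disjoint paths of length at least $3$.

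Take this to be a coarse honeycomb with edge vectors $10(e_j-e_{j+1})$, whose vertices are black vertices of the original one.
Trace each coarse edge by a \textbf{zigzag} of type $j$, which repeats the steps $e_j$ and $-e_{j+1}$ ten times.
The three zigzags at a coarse vertex leave it in disjoint cones, so the zigzags form a subdivision of the coarse honeycomb.
Let $U$ be the union of the zigzags used by the drawing.
A \textbf{rail} is an edge with exactly one end in $U$.

At an interior vertex of a zigzag of type $j$, the third edge is parallel to $e_{j+2}$ and leads away from the zigzag.
Zigzags of the same type are far apart, so $U$ is an induced subgraph.
Moreover, a vertex outside $U$ meets at most two rails.
Indeed, a vertex on an unused zigzag meets at most one.
For any other vertex, three rails would lead to three zigzags with a common coarse vertex, and no face of the coarse honeycomb borders all three.

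\medskip\noindent\textit{Step 2: The equation at a corner.}
Mark a \textbf{pivot} $p_e$ in the interior of each rail and each edge of $U$.
It is the midpoint, except where Step~3 says otherwise.
If $e$ is parallel to $e_j$ and $z$ is near an end of $e$, write $z=p_e+\alpha e_j+\beta e_j^\perp$ and define
\[
t(z,e):=-\beta/|\alpha|.
\]
When $z$ and $z'$ are near opposite ends of $e$,
\begin{equation}\label{eq.pivot}
p_e\text{ is weakly to the left of the line }zz'\quad\Longleftrightarrow\quad t(z,e)+t(z',e)\geq0,
\end{equation}
and the same holds with both conditions strict.

Fix $v\in U$ and take it as the origin.
Put $\chi=1$ if $v$ is black and $\chi=-1$ if it is white.
Index its edges by their directions $j$, and let $r_j$ be the distance from $v$ to the corresponding pivot.
For $z$ near $v$, put $\beta_j:=\langle z,e_j^\perp\rangle/3$.
Then $\sum_j\beta_j=0$ and $\langle z,e_j\rangle=\beta_{j+2}-\beta_{j+1}$.
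The condition that $t(z,\cdot)$ equal $t_j$ on edge $j$ describes the line
\[
\beta_j+\chi t_j(\beta_{j+1}-\beta_{j+2})+r_jt_j=0.
\]
Multiply this equation by $1+\chi(t_{j+1}-t_{j+2})+3t_{j+1}t_{j+2}$ and sum over $j$.
Every $\beta_j$ receives the coefficient $1+t_0t_1+t_1t_2+t_2t_0$, so these terms cancel.
Hence, for $t_j$ near $0$, the three lines are concurrent exactly when
\[
F_v(t_0,t_1,t_2):=\sum_j r_jt_j\bigl(1+\chi(t_{j+1}-t_{j+2})+3t_{j+1}t_{j+2}\bigr)
\]
vanishes.
Near the origin, $F_v$ increases in each variable.
If all $r_j=\frac12$, then $2F_v=t_0+t_1+t_2+9t_0t_1t_2$.
In this case, with $X(t):=(1+3t)/(1-3t)$,
\begin{equation}\label{eq.ceva}
F_v\text{ has the same sign as }X(t_0)X(t_1)X(t_2)-1,
\end{equation}
which is a form of Ceva's theorem.
Note that $X(-t)=1/X(t)$.

\medskip\noindent\textit{Step 3: The gains.}
Give each rail $e$ the threshold $t_e^0:=0$, except that the unique rail at a network vertex with $c_v\neq1$ gets $t_e^0:=X^{-1}(c_v)=O(\sigma)$.
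Consider the following system, with an unknown $t_{v,e}$ near $0$ for each $v\in U$ and each edge $e$ at $v$:
\begin{equation}\label{eq.system}
t_{u,e}+t_{v,e}=0\ \text{ for edges }e=uv\text{ of }U,\qquad
t_{v,e}=t_e^0\ \text{ for rails},\qquad
F_v\leq0\ \text{ for }v\in U.
\end{equation}
Follow the path of a network edge from tail to head.
At an interior vertex $v$, say that $a:=-t_{v,e}$ arrives along the previous edge $e$ and that $b:=t_{v,e'}$ departs along the next edge $e'$.
If both pivots are midpoints, then $F_v\leq0$ says $b\leq a$.
In general, at an interior vertex of a zigzag of type $j$, substituting $t_{j+2}=0$ shows, for either color, that $F_v\leq0$ says
\[
r_{\mathrm{next}}\,\frac{b}{1-sb}\ \leq\ r_{\mathrm{prev}}\,\frac{a}{1-sa}.
\]
Here $s=1$ if we travel in the direction $e_j-e_{j+1}$, and $s=-1$ otherwise.

Move the pivot of one edge in the middle of the zigzag to distance $r$ from the end that we reach first.
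The largest amount that can pass the two ends of this edge is then obtained by multiplying $a/(1-sa)$ by $(1-r)/r$.
In the coordinate $u=1/a$, this is the dilation about $s$ with ratio $\rho=r/(1-r)$, which can be any positive rational.
The sign $s$ alternates between consecutive zigzags.
Doing this on three consecutive zigzags therefore gives
\[
u-s\ \longmapsto\ \rho_1\rho_2\rho_3\,(u-s)+2s\rho_3(\rho_2-1).
\]
Every increasing affine map with rational coefficients has this form: choose $\rho_2$ and $\rho_3$ to match the constant term, and then choose $\rho_1$.
In the coordinate $x=X(1/u)$, these maps are exactly the M\"obius gains.
Choose the pivots on each path so as to produce the gain of its network edge.
Only finitely many values of $r$ are needed.

By~\eqref{eq.ceva}, a solution of~\eqref{eq.system} near $0$ now yields a feasible flow: the value of a network edge is $X(t_{v,e})$, where $v$ is its tail and $e$ is the first edge of its path.
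Conversely, a feasible flow near $1$ yields a solution of~\eqref{eq.system}, by passing the largest possible amount along every path.
In this solution, $F_v<0$ wherever~\eqref{eq.flow} is strict.

\medskip\noindent\textit{Step 4: The voters.}
The assignment has one part for each hexagon whose center is within distance $20$ of $U$.
The \textbf{core} of a hexagon is its image under scaling by $1-\delta$ about its center.
Place voters as follows.
\begin{itemize}
\item Each hexagon gets the six vertices of its core.
\item The pivot of each edge of $U$ goes to the hexagon on the left.
\item For a rail $e$ with end $v\in U$, take the line through $p_e$ on which $t(z,e)=t_e^0$ near $v$.
Place two voters on it, at $\alpha=\pm\frac14$.
The one nearer to $v$ goes to the hexagon on the left, and the other goes to the hexagon on the right.
\end{itemize}
Each part has at most twelve voters, and we bring it to twelve by adding points inside the core.

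Adjacent parts are strictly separated by a line.
For an edge of $U$, shift its line slightly to the right.
For a rail, turn the line of its two voters slightly about the pivot.
For any other edge, use the line of the edge.
Nonadjacent parts lie within $O(\sigma)$ of disjoint hexagons.
Thus (F2) holds.

\medskip\noindent\textit{Step 5: From a map to a flow.}
Take a convex map as in (ii).
The district of each hexagon contains its core.
For each edge $e$ between two of our hexagons, choose a line $\ell_e$ that weakly separates their districts.
It passes between the cores, so it agrees with $e$ up to $O(\delta)$ in position and direction.

We claim that a point $z$ within $\frac14$ of a vertex $v\in U$ belongs to the district of one of the three hexagons at $v$.
For any other hexagon centered within distance $10$ of $v$, its six lines $\ell_e$ confine its district to within $O(\delta)$ of the hexagon, so that district misses $z$.
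Every remaining district, including the additional ones, has a point at distance at least $5$ from $v$.
If it contained $z$, it would contain a segment of length $2$ starting at $z$.
The union of the honeycomb's edges contains no segment of length $2$.
By compactness, once $\delta$ is small, every such segment meets a core.
That core is centered within distance $4$ of $v$, so it lies in a different district.
This contradiction proves the claim.

Let $\varphi_j$ be the signed distance to the separating line of edge $j$ at $v$, positive on the counterclockwise side.
The three districts at $v$ lie in the sets $\{\varphi_j\geq0\geq\varphi_{j+1}\}$.
The gradients of the $\varphi_j$ are nearly $2\pi/3$ apart, so there is a point $v'=v+O(\delta)$ at which $\varphi_0=\varphi_1=\varphi_2$.
By the claim, the common value is $0$.
Thus the three lines meet at $v'$, and since the three districts cover a neighborhood of $v'$, this point is a corner of the map.

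The numbers $t(v',e)$ are $O(\delta)$ and satisfy $F_v=0$.
For an edge $e=uv$ of $U$, the line $\ell_e$ passes through $u'$ and $v'$, so~\eqref{eq.pivot} gives $t(u',e)+t(v',e)\geq0$.
For a rail $e$ at $v$, the line $\ell_e$ passes weakly to the right of the nearer voter and weakly to the left of the farther one.
Hence $v'$ is weakly to the right of the line through these two voters, which means $t(v',e)\geq t_e^0$.
We can therefore decrease these numbers, keeping them $O(\delta)$, until the equalities in~\eqref{eq.system} hold.
Monotonicity gives $F_v\leq0$, and Step~3 gives a feasible flow with values $1+O(\delta)$, which is small.
On each edge of $U$, we decrease only the number at the white end.
Network vertices are black, so every flow value has the form $X(t(v',e))$.
This proves (ii).

\medskip\noindent\textit{Step 6: From a flow to a map.}
A good flow gives a solution of~\eqref{eq.system} with all unknowns $O(\delta^2)$ and with $F_u<0$ for some $u$.
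If $e=uv$ is an edge of $U$, we can slightly increase $t_{u,e}$ and decrease $t_{v,e}$ by the same amount, so that $F_u$ and $F_v$ are both negative.
Since $U$ is connected, we may assume that $F_v<0$ for every $v\in U$.
At each $v$, now add the same positive amount, of size $O(\delta^2)$, to all three unknowns so as to make $F_v=0$.
By Step~2, the new values equal $t(v',e)$ for some point $v'=v+O(\delta^2)$.
They satisfy $t(u',e)+t(v',e)>0$ on the edges of $U$, and $t(v',e)>t_e^0$ on the rails.

Start with the Voronoi diagram of the centers of our hexagons.
Each cell contains its hexagon, and near $U$ the two coincide.
Move each $v\in U$ to $v'$.
Move the outer end of each rail at $v$ onto the line through $v'$ and the rail's pivot.
An outer end has to lie on at most two such lines, which are nearly parallel to different $e_j$, so it need only move by $O(\delta^2)$.
The hexagons stay convex, and their cores stay in their interiors.
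The strict inequalities above put the voters on the edges of $U$ and on the rails strictly on their own sides.
Finally, fix a direction parallel to no edge, and give each boundary point to the cell that it enters when pushed in this direction.
The resulting districts are convex, which proves (i).
\end{proof}

It remains to make a network solve equations.
A \textbf{gadget} is a planar piece of a network with dangling input and output edges on its outer face.
Its inputs are the values sent into the input edges, and its outputs are the values received from the output edges.
Its \textbf{loss} is the logarithm of the product of the inputs divided by the product of the outputs.
A \textbf{junction} is a single vertex of demand $1$; its loss is nonnegative by~\eqref{eq.flow}.
Unspecified gains are the identity.

A gadget with one input and one output \textbf{implements} a gain $f$ if every small feasible flow with input $w$ has output at most $f(w)$, and if for every $w$ near $1$, the output $f(w)$ is attained by a feasible flow with values $1+O(|w-1|)$.
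Such a gadget can be used in place of an edge of gain $f$.
Joining two gadgets at a junction implements the composition of their gains.

We can also \textbf{reverse} a gadget.
Turn every edge around, replace its gain $f$ by $f^*(x):=1/f^{-1}(1/x)$, and replace its value $x$ by $1/f(x)$.
The inequalities~\eqref{eq.flow} are unchanged, M\"obius gains stay M\"obius, and the inputs and outputs are exchanged and inverted.
In particular, if $f$ can be implemented, then so can $f^*$.

\begin{lemma}\label{lem.gadgets}
There are an absolute constant $c_0>0$ and three gadgets, each with one output, whose losses in any small feasible flow are bounded below as follows:
\begin{itemize}
\item[(a)] an \textbf{arithmetic gadget}, with inputs $x,y$ and loss at least $c_0(3y-2xy-1)^2$;
\item[(b)] a \textbf{geometric gadget}, with inputs $x,y$ and loss at least $c_0(x-y)^2$;
\item[(c)] a \textbf{constant gadget}, with input $w$ and loss at least $c_0(w-\xi)^2$.
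\end{itemize}
If the inputs are within a sufficiently small $\epsilon$ of $1$ and the bound vanishes, then some feasible flow with values $1+O(\epsilon)$ has loss $0$.
\end{lemma}

\begin{proof}
Put $\Psi(w):=(2w-1)^2/w$, which is a gain.
We have the identity
\begin{equation}\label{eq.amgm}
\Psi(xy)-\Bigl(4-\frac3x\Bigr)(3y-2)=\frac{(3y-2xy-1)^2}{xy}.
\end{equation}
Let a junction split an input $w$ between two parallel edges with the gains $4-3/x$ and $3y-2$, and let a second junction merge them.
By~\eqref{eq.amgm}, this gadget implements $\Psi$, with equality when $y=(2w+1)/3$ and $x=w/y$.
Furthermore,
\[
\Psi(w)=M_2\bigl(M_1(w)^2\bigr),\qquad M_1(w):=\frac{3(2w-1)}{2w+1},\qquad M_2(w):=\frac{8w}{9-w}.
\]
Since $M_1^{-1}$ and $M_2^{-1}$ are M\"obius gains, we can implement $w\mapsto w^2$.
Reversal then gives $w\mapsto\sqrt w$.
Consequently, we can implement $\Psi^{-1}$, as well as the inverse of $\Phi(w):=(2\sqrt w-1)^2$.

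For (a), send the inputs along edges of gains $4-3/x$ and $3y-2$ into a junction, and follow it by $\Psi^{-1}$.
The output $z$ satisfies $\Psi(z)\leq(4-3/x)(3y-2)$, and equality is attainable.
Both claims follow from~\eqref{eq.amgm}, since $\Psi'$ is positive and bounded near $1$.

For (b), use the gains $2x-1$ and $2y-1$, and follow the junction by $\Phi^{-1}$.
Here the relevant identity is
\[
\Phi(xy)-(2x-1)(2y-1)=2(\sqrt x-\sqrt y)^2.
\]

For (c), use a vertex of demand $\xi$, then an edge of gain $2-1/x$, and then a vertex of demand $1/\xi$.
The largest output is $\xi(2-\xi/w)=w-(w-\xi)^2/w$.
\end{proof}

In a closed network made of junctions and these gadgets, the losses sum to zero, so each of them must vanish.
This turns inequalities into equations.

\begin{lemma}\label{lem.closed}
From an instance of ETR-INV, one can compute in polynomial time a network $\mathcal{M}$, with a junction $v_*$ of degree $2$, that has a feasible flow with values $1+O(\sigma)$ if the instance is solvable, and no small feasible flow otherwise.
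\end{lemma}

\begin{proof}
Enforce the range of each variable $x$ by the equations $2x=1+y^2$ and $x+z^2=2$ in new variables $y,z$.
Scale all variables by $S=\sigma$.
The equations then take the forms
\[
X=S,\quad X+Y=Z,\quad XY=S^2,\quad (X+X)S=S^2+Y^2,\quad XS+Z^2=S^2+S^2.
\]
After naming all subexpressions and identifying equal ones, we are left with $S=\sigma$ and equations of the forms $X+Y=Z$ and $XY=Z$.
They have a real solution exactly when the instance is solvable, and in that case they have one with all values $O(\sigma)$.

Encode $X$ as $p_X/o-1$, where the $p_X$ and $o$ are positive variables.
We will use one constraint $p_S=\xi o$, together with constraints of the types
\[
\text{(A)}\quad 3b=a+2c,\qquad\qquad\text{(G)}\quad b^2=ac.
\]
The two constraints $3u=c+2a$ and $3u=a+2q$, with a new variable $u$, say that $q=(a+c)/2$.
So we can express $X+Y=Z$, by saying that the pairs $(p_X,p_Y)$ and $(o,p_Z)$ have the same midpoint.
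To express $XY=Z$, form $T=X+Y+Z$ by two additions, and say that $(p_X,p_Y)$ and $(o,p_T)$ have the same geometric mean.
The resulting system has a positive solution exactly when the instance is solvable, and in that case it has one with all values $1+O(\sigma)$.

The incidence multigraph between variables and constraints is connected, thanks to $o$.
Draw it in general position with polynomially many crossings, so that the edges to $a,b,c$ leave each constraint of type (A) or (G) in clockwise order.
We remove the crossings with a variant of the trick of Dobbins, Kleist, Miltzow and Rz\c{a}\.zewski~\cite{DKMR}.
Cut each edge at its crossings.
The first piece keeps the original variable, and each later piece gets a new one.
At a crossing whose pieces carry $p,q,p',q'$ in cyclic order, add a central variable $r$ and the constraints
\[
r^2=pq,\qquad r^2=qp',\qquad r^2=p'q'.
\]
These fit into three of the four sectors without crossings, and they say exactly that $p'=p$, $q'=q$ and $r=\sqrt{pq}$.
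Since (G) is symmetric in $a$ and $c$, the clockwise convention can be kept.

We now pass to a plane graph $\Gamma$ whose faces are the variables.
Put a junction in each face of the incidence graph, and join it to each constraint on that face, once through each of the constraint's corners in the face.
The new edges cut every face into sectors, each containing one corner of a variable.
After the variables and the incidence edges are erased, the sectors around a variable merge into one face of $\Gamma$, which is an open disk.
In particular, $\Gamma$ is connected.
Split each junction of large degree into a tree of junctions of degree $3$, and subdivide one edge by a junction $v_*$.
The faces still correspond to the variables.

Replace each constraint of type (A) by an arithmetic gadget, and each of type (G) by a geometric gadget.
The edge between the faces $b$ and $c$ is the input $x$, the edge between $a$ and $b$ is the input $y$, and the third edge is the output.
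Replace the constraint $p_S=\xi o$ by a constant gadget, directed so that $p_S$ is on its left.
Direct the remaining edges arbitrarily.
This defines $\mathcal{M}$.

In a small feasible flow, the losses of the gadgets and junctions are nonnegative.
They sum to $0$, because each edge of $\Gamma$ counts once as an output and once as an input.
So all of them vanish, and the logarithms of the values form a circulation on $\Gamma$.
By planar duality, there are positive numbers on the faces such that the value of each edge is the number on its left divided by the number on its right.
At a gadget with two inputs, this gives $x=c/b$ and $y=b/a$.
Then $3y=2xy+1$ is (A), and $x=y$ is (G).
The constant gadget gives $p_S=\xi o$.
By Lemma~\ref{lem.gadgets}, the numbers on the faces therefore solve the system.

Conversely, take a solution with values $1+O(\sigma)$.
The same ratios are conserved at every junction, and Lemma~\ref{lem.gadgets} extends them through the gadgets without loss.
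\end{proof}

The network $\mathcal{M}$ has no flow to spare, and we need a surplus to move the boundaries off the voters.
The surplus must be positive, yet too small to rescue an unsolvable instance.
Tolerances of this kind are common in $\ER$-hardness proofs; see for instance~\cite{MS}.
The following special case of~\cite[Theorem~1]{JPT} tells us how small is small enough.

\begin{proposition}[Jeronimo--Perrucci--Tsigaridas~\cite{JPT}]\label{prop.gap}
Let $T\subseteq\mathbb{R}^s$, with $s\geq2$, be a compact set defined by $O(s)$ weak polynomial inequalities of bounded degree with bounded integer coefficients.
If a coordinate is positive throughout $T$, then it exceeds $2^{-2^{Cs}}$ throughout $T$, where the integer $C$ depends only on these bounds.
\end{proposition}

To produce such a surplus, we exploit the fact that the arithmetic and harmonic means of two nearby numbers agree to first order.
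Let $B_0$ consist of an input edge of gain
\[
x\mapsto1+\frac{x-1}{1-\kappa(x-1)/2},
\]
followed by a junction and an output edge.
For $x\neq1$ near $1$, this gain exceeds $x$, by a factor of at most $\exp(\kappa\log^2x)$.

Given $B_i$, build $B_{i+1}$ in the shape of a Wheatstone bridge.
Its input $w$ enters a reversed arithmetic gadget, whose outputs $x'$ and $y'$ (in the roles of $x$ and $y$) go to junctions $J$ and $J'$, respectively.
These junctions supply the respective inputs $x$ and $y$ of an arithmetic gadget, whose output $z$ is the output of $B_{i+1}$.
Between them lies a copy of $B_i$, which takes its input $\tau$ from $J$ and delivers its output $\tau'$ to $J'$.
The gadget $B_i$ is planar and has size $O(i+1)$.

\begin{lemma}\label{lem.bridge}
The following hold for every $i\geq0$.
\begin{itemize}
\item[(a)] Suppose a small feasible flow on $B_i$ has input $w$ and output $z\geq w$, and let $\tau_0$ be the input of the innermost copy of $B_0$.
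Then
\[
\log(z/w)\leq\kappa|\log w|^{2^{i+1}},\qquad |\log\tau_0|\leq|\log w|^{2^i},
\]
and $\tau_0\neq1$ if $w\neq1$.
\item[(b)] For every $w\neq1$ near $1$, some feasible flow on $B_i$ has input and output $w$, makes some inequality in~\eqref{eq.flow} strict, and has values $1+O(|w-1|)$, uniformly in $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts hold for $B_0$.
Assume them for $B_i$, and consider $B_{i+1}$.

For (a), put $g:=\log(\tau'/\tau)$.
The losses of $J$, $J'$ and the two arithmetic gadgets are nonnegative, and they sum to $g-\log(z/w)$.
Hence $g\geq0$, and each of these four losses, as well as $\log(z/w)$, is at most $g$.
By induction,
\[
g\leq\kappa|\log\tau|^{2^{i+1}}\leq\kappa\log^2\tau.
\]
Both $xy$ and $x'y'$ equal $w+O(g)$, so Lemma~\ref{lem.gadgets}(a) gives
\[
y=\frac{2w+1}{3}+O(\sqrt g),\qquad \frac1{y'}=\frac{2/w+1}{3}+O(\sqrt g).
\]
The bound on the loss at $J'$ gives $\log\tau=\log(y/y')+O(g)$.
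Define
\[
h(w):=\frac{(2w+1)(w+2)}{9w}=1+\frac{2(w-1)^2}{9w}.
\]
We have shown that $|\log\tau-\log h(w)|\leq C_0\sqrt g\leq C_0\sqrt\kappa\,|\log\tau|$, where $C_0$ depends only on the arithmetic gadget.
We choose $\kappa$ so that $C_0\sqrt\kappa\leq\frac12$.
Then
\[
\tfrac23\log h(w)\leq|\log\tau|\leq2\log h(w)\leq\log^2w.
\]
In particular, $\tau\neq1$ if $w\neq1$.
All three claims now follow from the induction hypothesis and $\log(z/w)\leq g$.

For (b), take $y=(2w+1)/3$, $y'=3w/(w+2)$, $x=w/y$ and $x'=w/y'$.
Both arithmetic gadgets can run without loss.
Both junctions are balanced by $\tau=\tau'=h(w)$.
Since $0<h(w)-1\leq|w-1|$, the induction hypothesis completes the flow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.algebra}]
Let $\mathcal{M}$ be the network of Lemma~\ref{lem.closed}.
Let $T$ be the set of pairs $(x,\mu)$, with $x$ a small flow on $\mathcal{M}$ and $\mu\in[0,1]$, such that $x$ is feasible once the right side of~\eqref{eq.flow} at $v_*$ is multiplied by $1+\mu$.
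The denominators of the gains have constant sign on $[1-\eta,1+\eta]$.
After clearing them, $T$ has the form required by Proposition~\ref{prop.gap}.
If the instance is unsolvable, then $\mu>0$ on $T$.
Hence $\mu>2^{-2^N}$ on $T$, where $N$ is a fixed multiple of the number of edges of $\mathcal{M}$.

For this $N$, attach both ends of $B_N$ to a new junction, and add an edge from that junction to $v_*$.
The result is a network of polynomial size.
In any small feasible flow, the value of the new edge is at most the output of $B_N$ divided by its input.
By Lemma~\ref{lem.bridge}(a), this ratio is at most $1+2^{-2^N}$.
So no such flow exists if the instance is unsolvable.

If the instance is solvable, use the flow of Lemma~\ref{lem.closed} on $\mathcal{M}$, the value $1$ on the new edge, and the flow of Lemma~\ref{lem.bridge}(b) with $w=\xi$ on $B_N$.
All values are $1+O(\sigma)$ and some inequality is strict, so this flow is good.
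\end{proof}

Finally, the same bridges force long coordinates.

\begin{proof}[Proof of Theorem~\ref{thm.main}(c)]
Join $B_N$ and a constant gadget into a cycle by two junctions.
This network has a good flow, in which $\xi$ circulates.
By Lemma~\ref{lem.geometry}(i), it yields a solvable instance of convex realization of size $N^{O(1)}$.
The proof of (b) converts this into a solvable redistricting instance in which the same assignment is forced.

By Lemma~\ref{lem.geometry}(ii), every solution of either instance determines a small feasible flow.
The constant gadget and the junctions have nonnegative losses, so the input $w$ and output $z$ of $B_N$ satisfy $z\geq w$.
If $w=1$, then Lemma~\ref{lem.bridge}(a) gives $z=1$.
The constant gadget would then have loss $0$ at the input $1\neq\xi$, which is impossible.
So $w\neq1$, and the same lemma gives
\[
0<|\log\tau_0|\leq2^{-2^N}.
\]
Now $\tau_0$ is a ratio of two affine functions of a corner of the map, and their coefficients have $O(\log N)$ digits.
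If the coordinates of this corner are fractions with at most $b$ digits, then $\tau_0$ is a fraction with $O(b+\log N)$ digits.
Since $\tau_0\neq1$, this forces $|\tau_0-1|\geq2^{-O(b+\log N)}$, and so $b=\Omega(2^N)$.
\end{proof}

\end{document}
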